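\documentclass{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\begin{document}

\begin{frontmatter}

\title{A Short Proof of the Efficiency Theorem\\for Serial Protocols}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A serial protocol converts one i.i.d.\ source to another by running a sequence of restart protocols for one round each. Kozen and Soloviev showed that, for finite-state reductions satisfying two growth conditions, its efficiency is the limiting ratio of expected entropy production to expected entropy consumption, if that limit exists. We derive this theorem from a single elementary mean-square inequality. The proof uses only the first growth condition, that the maximum consumption of a round is negligible compared with the expected total consumption of the earlier rounds. Under the same assumptions, it also shows that the efficiency exists only if the limit does.
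\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:intro}

A device that converts one source of randomness to another in blocks typically wastes a little entropy on each block. Longer blocks waste proportionally less, so it is natural to let the blocks grow as the computation proceeds. One then needs to know that estimates for the individual blocks determine the long-run performance of the device.

Kozen and Soloviev \cite{KS} call such a device a \emph{serial protocol}, and their main theorem \cite[\S3.3]{KS} provides this link. Suppose that the components are finite-state reductions from a distribution $\mu$ to a distribution $\nu$. Let $c_k$ and $p_k$ be the expected entropy consumed and produced in round $k$, and let $m_k$ be the most that this round can consume. The theorem says that if
\begin{align}
m_k &= o\Bigl(\sum_{i<k}c_i\Bigr)\label{eq:growth}
\end{align}
and $\sum_{i<k}p_i=\Omega(\sum_{i<k}c_i)$, and if $\rho_k=\sum_{i<k}p_i/\sum_{i<k}c_i$ tends to a limit $\ell$, then the ratio $E_n$ of production to consumption observed after $n$ input letters converges to $\ell$ in probability.

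The difficulty is that the number of rounds completed in $n$ steps is random. In this paper we remove that difficulty before taking any limits. No round can produce more than a constant multiple of what it consumes, so changing the number of rounds changes the production by at most a constant multiple of the change in consumption. We may therefore replace the random number of rounds by a fixed one, and every resulting error is bounded by the same sum of second moments.

The whole proof is in \S\ref{sec:basic}. For components that are reductions from $\mu$ to $\nu$, it gives the following:
\begin{itemize}
\item an explicit mean-square error bound for every $n$, finite whenever the round lengths have finite second moments;
\item the theorem above, for finite-state components satisfying \eqref{eq:growth} alone (the second growth condition only excludes $\ell=0$);
\item its converse, under the same assumptions.
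\end{itemize}
Section \ref{sec:variations} contains two variations and an example, none of which is needed for the proof.

\subsection{Related Work}

The closest work is \cite{KS}, which has the only earlier proof that we know. The model and the theorem are due to its authors, and so are Lemma \ref{lem:rate} below and its proof, which we include for completeness. Bounding the variance of a round by its maximum times its mean is also taken from there. We compare the two proofs in \S\ref{sec:discussion}. The use of long blocks to approach the entropy bound goes back to Elias \cite{Elias}.

Replacing a random index by a deterministic one is a classical idea, found in the work of Anscombe \cite{Anscombe} and R\'enyi \cite{Renyi}. The error is usually controlled by a maximal inequality. For bounded summands a pointwise bound is enough, as in Novikov's analysis of decision processes with stage duration \cite[\S4.5]{Novikov}. Our contribution is to apply this familiar device to serial protocols, measuring the distance between two indices by the entropy consumed between them.

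For identically distributed rounds, the theorem follows from the renewal-reward theorem; see Janson \cite[\S4]{Janson}. Avena and da Costa \cite{AC} prove laws of large numbers for independent blocks of varying prescribed lengths. Here the lengths are random and their distributions vary. Finally, Draper and Saad \cite{DS1,DS2} give upper and lower bounds on the tradeoff between space and entropy loss in sampling from fair bits. These bear on the constructions of \cite{KS}, which we do not revisit.

\section{Definitions}
\label{sec:def}

We follow the model of \cite{KS}. Fix distributions $\mu$ and $\nu$ on finite alphabets $\Sigma$ and $\Gamma$, extended multiplicatively to words. Input letters are drawn independently from $\mu$. We write $H$ for Shannon entropy and take logarithms to base $2$.

Efficiency is defined only when $H(\mu)>0$. We also assume $H(\nu)>0$, since otherwise all production is zero and the theorem is trivial. We delete any letters of $\Sigma$ of probability zero, which affects only a null set of inputs. Then $\mu_{\min}=\min_a\mu(a)$ and $\nu_{\max}=\max_b\nu(b)$ both lie strictly between $0$ and $1$.

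\subsection{Protocols and Reductions}

A \emph{protocol} is a map $\delta:S\times\Sigma\to S\times\Gamma^*$ together with a start state in $S$. Each step reads one letter, changes the state, and appends a possibly empty word to the output. The protocol is a \emph{reduction from $\mu$ to $\nu$} if, for every $y\in\Gamma^*$, its output begins with $y$ with probability $\nu(y)$.

Let $A$ be a set of nonempty words over $\Sigma$, none a prefix of another, with $\sum_{x\in A}\mu(x)=1$. A map $f:A\to\Gamma^*$ defines a \emph{restart protocol}, which repeats the following \emph{round}: read letters until they form some $x\in A$, and emit $f(x)$ on reading the last of them. Its state is the word read so far in the current round, so $A$ is finite if the protocol is finite-state. The protocol is \emph{positive recurrent} if a round has finite expected length.

\subsection{Serial Protocols}

Let $f_k:A_k\to\Gamma^*$, $k\ge0$, define positive recurrent restart protocols. The \emph{serial protocol} with these \emph{components} performs one round of each in turn. Almost surely every round ends, and we disregard the remaining inputs. Let $x_k\in A_k$ be the word read in round $k$. The $x_k$ are independent, because $x_0,\ldots,x_k$ equal given codewords $w_0,\ldots,w_k$ exactly when the input begins with $w_0\cdots w_k$, and this has probability $\prod_i\mu(w_i)$.

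The \emph{consumption} and \emph{production} of round $k$ are
\begin{align*}
C_k &= |x_k|\,H(\mu), & P_k &= |f_k(x_k)|\,H(\nu),
\end{align*}
with expectations $c_k$ and $p_k$. Note that $c_k\ge H(\mu)$. For a finite-state component, let $m_k=\max_{x\in A_k}|x|\,H(\mu)$. A bar denotes a sum over the first $k$ rounds, so $\bar C_k=\sum_{i<k}C_i$, and likewise for $\bar P_k$, $\bar c_k$, and $\bar p_k$. For $k\ge1$, put
\begin{align*}
\rho_k &= \frac{\bar p_k}{\bar c_k}, & \sigma_k &= \Bigl(\sum_{i<k}\Ex(C_i^2)\Bigr)^{1/2}.
\end{align*}

\subsection{Efficiency}

If $y_n$ is the output of the first $n$ steps of a protocol, let
\begin{align*}
E_n &= \frac{|y_n|\,H(\nu)}{n\,H(\mu)}.
\end{align*}
The protocol has \emph{efficiency} $\ell$ if $E_n\to\ell$ in probability, that is, if $\Pr(|E_n-\ell|>\varepsilon)\to0$ for every $\varepsilon>0$.

We write $\norm X=\Ex(X^2)^{1/2}$. This norm satisfies the triangle inequality, the bound $\Ex|X|\le\norm X$, and Chebyshev's inequality $\Pr(|X|>\varepsilon)\le\norm X^2/\varepsilon^2$.

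\section{Basic Results}
\label{sec:basic}

Define the constant
\begin{align*}
R &= \frac{H(\nu)\log\mu_{\min}}{H(\mu)\log\nu_{\max}}.
\end{align*}

\begin{lemma}[\cite{KS}]
\label{lem:rate}
If a reduction from $\mu$ to $\nu$ has emitted $y$ after reading $x$, then $|y|\,H(\nu)\le R\,|x|\,H(\mu)$.
\end{lemma}
\begin{proof}
Whenever the input begins with $x$, the output begins with $y$. Hence $\mu_{\min}^{|x|}\le\mu(x)\le\nu(y)\le\nu_{\max}^{|y|}$. Take logarithms.
\end{proof}

For $n\ge1$, let $k(n)$ be the unique $k$ with $\bar c_{k-1}<nH(\mu)\le\bar c_k$. This index does not depend on the input.

\begin{lemma}
\label{lem:main}
For any serial protocol whose components are reductions from $\mu$ to $\nu$, any $n\ge1$, and $k=k(n)$,
\begin{align*}
\norm{E_n-\rho_k} &\le \frac{5R\,\sigma_k}{\bar c_k}.
\end{align*}
\end{lemma}
\begin{proof}
We may assume $\sigma_k<\infty$. Put $t=nH(\mu)$ and $M=\max_{i<k}C_i$. Let $j$ be the random number of rounds completed in the first $n$ steps, so that $\bar C_j\le t<\bar C_{j+1}$ and $tE_n=\bar P_j$. If $j\ge k$, then $\bar C_k\le\bar C_j\le t$. If $j<k$, then $0\le t-\bar C_j<C_j\le M$. In either case,
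\begin{align}
|\bar C_j-\bar C_k| &\le |t-\bar C_k|+M\le(\bar c_k-t)+|\bar C_k-\bar c_k|+M.\label{eq:shift}
\end{align}
By Lemma \ref{lem:rate}, $0\le P_i\le RC_i$ for all $i$. Summing gives $E_n\le R$ and $|\bar P_j-\bar P_k|\le R\,|\bar C_j-\bar C_k|$. Applying these bounds and \eqref{eq:shift} to the identity
\begin{align*}
\bar c_k(E_n-\rho_k) &= (\bar c_k-t)E_n+(\bar P_j-\bar P_k)+(\bar P_k-\bar p_k),
\end{align*}
we obtain an inequality in which $j$ no longer appears:
\begin{align}
\bar c_k\,|E_n-\rho_k| &\le R\bigl(2(\bar c_k-t)+M+|\bar C_k-\bar c_k|\bigr)+|\bar P_k-\bar p_k|.\label{eq:key}
\end{align}
Since $M^2\le\sum_{i<k}C_i^2$, we have $0\le\bar c_k-t<c_{k-1}\le\norm M\le\sigma_k$. Since variances of independent variables add and are at most the second moments, $\norm{\bar C_k-\bar c_k}\le\sigma_k$ and $\norm{\bar P_k-\bar p_k}\le R\sigma_k$. The right-hand side of \eqref{eq:key} therefore has norm at most $5R\sigma_k$.
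\end{proof}

The ``if'' direction of the next result contains the theorem of Kozen and Soloviev.

\begin{theorem}
\label{thm:main}
Consider a serial protocol whose components are finite-state reductions from $\mu$ to $\nu$ with $m_k=o(\bar c_k)$. It has efficiency $\ell$ if and only if $\rho_k\to\ell$.
\end{theorem}
\begin{proof}
For each $\varepsilon>0$ there is a constant $K$ such that $m_i\le K+\varepsilon\bar c_i$ for all $i$. As $\bar c_k$ increases to infinity, it follows that $\max_{i<k}m_i=o(\bar c_k)$. Thus
\begin{align*}
\sigma_k^2 &\le \sum_{i<k}m_ic_i\le\bar c_k\max_{i<k}m_i=o(\bar c_k^{\,2}).
\end{align*}
The nondecreasing sequence $k(n)$ takes every value $k\ge1$, since each interval $(\bar c_{k-1},\bar c_k]$ has length at least $H(\mu)$. By Lemma \ref{lem:main} and Chebyshev's inequality, $E_n-\rho_{k(n)}\to0$ in probability. Hence $E_n\to\ell$ in probability if and only if $\rho_k\to\ell$.
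\end{proof}

\section{Variations}
\label{sec:variations}

\subsection{Infinite-State Components}

The proof of Theorem \ref{thm:main} used finiteness and \eqref{eq:growth} only to show that $\sigma_k=o(\bar c_k)$. It therefore also proves the following.

\begin{corollary}
\label{cor:infinite}
A serial protocol whose components are reductions from $\mu$ to $\nu$ with $\sigma_k=o(\bar c_k)$ has efficiency $\ell$ if and only if $\rho_k\to\ell$.
\end{corollary}

\begin{example}
The protocols $D_1,D_2,\ldots$ of \cite[\S4.3]{KS} convert a uniform source to an arbitrary one. They may have infinitely many states, and are handled there by a separate variance lemma. A round of $D_k$ emits $k$ letters. It consists of stages that each read at most $k$ letters, and it has more than $r$ stages with probability at most $\theta^r$, where $\theta<1$ does not depend on $k$.

For any serial protocol built from such reductions, $\Ex(C_k^2)=O(k^2)$ and $c_k\ge p_k/R=\Omega(k)$. Thus $\sigma_k=O(k^{3/2})$, $\bar c_k=\Theta(k^2)$, and $k(n)=\Theta(\sqrt n)$. Corollary \ref{cor:infinite} applies, and Lemma \ref{lem:main} gives $\norm{E_n-\rho_{k(n)}}=O(n^{-1/4})$.
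\end{example}

\subsection{Components That Need Not Be Reductions}

The assumption that the components are reductions is implicit in the statement in \cite{KS}, and enters the proof there through the bound $P_i\le Rm_i$. One could instead read that statement as assuming only that the serial protocol as a whole is a reduction. Our argument covers this reading too, at the cost of a logarithmic error term.

\begin{theorem}
\label{thm:whole}
Suppose that a serial protocol is a reduction from $\mu$ to $\nu$ and has finite-state components with $m_k=o(\bar c_k)$. It has efficiency $\ell$ if and only if $\rho_k\to\ell$.
\end{theorem}
\begin{proof}
Lemma \ref{lem:rate}, applied to the serial protocol, gives $E_n\le R$ and $\bar p_i\le R\bar c_i$. By Markov's inequality, the number of letters emitted in the first $i$ rounds is at most $2R\bar c_i/H(\nu)$ with probability at least $1/2$. It therefore takes some value $q$ with probability at least $1/N_i$, where $N_i=4R\bar c_i/H(\nu)+2$.

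Fix codewords for rounds $i,\ldots,h-1$, with concatenation $x$ and combined output $y$. By independence, with probability at least $\mu(x)/N_i$ the first $i$ rounds emit $q$ letters and these codewords come next. In that case $y$ occurs in the output starting at position $q+1$, an event of probability $\nu(y)$. Hence $\mu_{\min}^{|x|}/N_i\le\nu_{\max}^{|y|}$. Taking logarithms, for all $i\le h$,
\begin{align*}
\bar P_h-\bar P_i &\le R(\bar C_h-\bar C_i)+d_i, & \text{where } d_i &= \frac{H(\nu)\log N_i}{\log(1/\nu_{\max})}.
\end{align*}
The $d_i$ are nondecreasing, and $d_k=o(\bar c_k)$. So \eqref{eq:key} holds with $d_k$ added to its right-hand side. Also $P_i\le Rm_i+d_i$, whence
\begin{align*}
\norm{\bar P_k-\bar p_k}^2 &\le \bigl(R\max_{i<k}m_i+d_k\bigr)\,\bar p_k=o(\bar c_k^{\,2}).
\end{align*}
The other terms of \eqref{eq:key} involve only consumption, and together have norm at most $4R\sigma_k=o(\bar c_k)$ as before. Thus $\norm{E_n-\rho_{k(n)}}\to0$, and we conclude as in Theorem \ref{thm:main}.
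\end{proof}

\subsection{Sharpness}

The following example shows that the order $\sigma_k/\bar c_k$ in Lemma \ref{lem:main} is attained. It also shows that the hypotheses of Theorem \ref{thm:main} do not give almost sure convergence, even when $\rho_k$ is constant. The usual proof of the renewal-reward theorem by the strong law of large numbers is therefore unavailable here.

\begin{example}
\label{ex:sharp}
Let $\mu$ and $\nu$ be fair coins, and choose integers $m_k\ge4$. Component $k$ reads $m_k$ bits. If the first is $1$, it emits all the others, and if the first is $0$, it emits only the last. Each component is a reduction, since conditioned on the first bit of every round, its output is a fixed infinite subsequence of the remaining input bits. We have $C_k=m_k$ and $P_k=m_k/2\pm(m_k/2-1)$ with equal probability, so $\rho_k=1/2$. At time $n=\bar c_k$,
\begin{align*}
\norm{E_n-\rho_k} &= \frac1{\bar c_k}\Bigl(\sum_{i<k}(m_i/2-1)^2\Bigr)^{1/2}\ge\frac{\sigma_k}{4\bar c_k}.
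\end{align*}

Now choose the lengths in phases $r=2,3,\ldots$. If $n_r$ bits are read before phase $r$, let that phase have $L_r=\lceil\log r\rceil$ rounds, each of length $4+\lceil n_r/L_r\rceil$. Then $n_{r+1}\ge2n_r+4$. A round $k$ in phase $r\ge3$ has $m_k/\bar c_k\le5/n_r+1/L_r$, so \eqref{eq:growth} holds and the efficiency is $1/2$.

All rounds of phase $r$ begin with $1$ with probability $2^{-L_r}\ge1/(2r)$. These events are independent and their probabilities have infinite sum, so by the second Borel--Cantelli lemma, infinitely many of them occur almost surely. Such a phase emits at least three quarters of the bits it reads, so for $r\ge3$,
\begin{align*}
n_{r+1}\bigl(E_{n_{r+1}}-\tfrac12\bigr)-n_r\bigl(E_{n_r}-\tfrac12\bigr) &\ge \frac{n_{r+1}-n_r}4\ge\frac{n_{r+1}}8.
\end{align*}
Hence, almost surely, $|E_n-1/2|\ge1/16$ for infinitely many $n$.
\end{example}

\section{Conclusion}

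We have reduced the efficiency theorem for serial protocols to the pointwise inequality \eqref{eq:key}. Beyond that inequality, the proof needs only elementary facts about second moments.

\subsection{Discussion: Comparison with the Original Proof}
\label{sec:discussion}

Both proofs start from Lemma \ref{lem:rate}. The proof in \cite{KS} then shows that four normalized variances vanish and deduces four limits in probability. It combines these using the rules for sums, products, and reciprocals, and squeezes $E_n$ between two quotients of random sums. Since production is normalized by its own mean, a lower bound on production is needed. (An earlier version of that paper states the theorem without the second growth condition, but its proof uses $p_k=\Theta(c_k)$.)

That route also needs one more step. The limits of the two quotients are established along deterministic indices, while the squeeze evaluates them at the random index of the current round. Convergence in probability is not in general preserved by such a substitution; Janson \cite[Remark 2.1]{Janson} discusses the same issue in another renewal argument. Almost sure convergence would justify it, but fails in Example \ref{ex:sharp}.

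The present proof never divides by a random quantity or by the expected production. Its only asymptotic estimate is the deterministic one $\sigma_k=o(\bar c_k)$, and the random index is eliminated by the two cases preceding \eqref{eq:shift}.

\end{document}
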